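\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dutch books with vanishing risk:\\ complete consistency on arbitrary measurable spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Catonini and Lanzani show that, with finitely many states and contingencies, an agent escapes Dutch books in objective expected terms exactly when his beliefs come from a lexicographic prior and the correct likelihood. With a continuum of states this equivalence fails. We restore it on arbitrary measurable spaces by letting the bookmaker use a sequence of bounded bets whose worst-case expected loss vanishes. The agent escapes all such sequences if and only if his beliefs come from the correct likelihood and a well-ordered family of countably additive probability measures. No compactness, continuity, or dominating measure is required. Ordinary Dutch books suffice when there are finitely many states. They also suffice when the likelihood has a strictly positive density, provided that only the agent's losses must be bounded. In countable environments we give an equivalent condition on odds ratios.
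\end{abstract}

\section{Introduction}

Can a bookmaker (\emph{she}) who knows how data are generated profit from an agent (\emph{he}) who does not? Catonini and Lanzani (2022) answer this question for finite environments. In their model, a state determines the probabilities of various contingencies, and in each contingency the agent is offered a bet on the state. The bets form a Dutch book if his objective expected payoff is nonpositive in all states and negative in one. Their main result (Theorem 2) identifies three properties of beliefs: agreement of all generalized odds ratios, derivability from a lexicographic prior with the correct likelihood, and rejection of every Dutch book.

Models of misspecified learning often have real-valued parameters, continuous signals, or an infinite horizon, and the result does not carry over to them as it stands. Below we describe an agent who faces a continuum of states and two contingencies. His beliefs come from no lexicographic prior, yet he rejects every Dutch book, however large the stakes. The classical remedies for failures of this kind are to admit finitely additive priors, or to assume compactness and continuity.

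We show that neither is needed. It is enough to let the bookmaker bear an arbitrarily small risk. We say that the agent is \emph{Dutch-booked with vanishing risk} if he accepts a sequence of bounded systems of bets with two features. The bookmaker's expected loss in her worst state vanishes along the sequence. Moreover, in each state in which trade can occur, her expected profit is eventually bounded away from zero. With finitely many states, this is the same as being Dutch-booked.

Our main result, Theorem \ref{T:main}, allows arbitrary measurable spaces of states and contingencies. The agent cannot be Dutch-booked with vanishing risk if and only if his beliefs are derived, with the correct likelihood, from a \emph{well-ordered} family of countably additive probability measures. A third equivalent condition requires no search over priors: it computes them as limits of an explicit iteration. A linear order cannot replace the well-order, and every countable ordinal is the shortest possible length of the family in some countable environment.

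Two further results complete the picture. In countable environments, Proposition \ref{P:odds} identifies the two conditions that must be added to the agreement of odds ratios. Both are redundant in finite environments, so the theorem of Catonini and Lanzani is a special case of our results. Theorem \ref{T:exact} removes the bookmaker's risk altogether in two settings. One has finitely many states and arbitrary signals. The other has arbitrary states, a strictly positive likelihood, and bets in which the agent's losses are bounded but his gains need not be.

The proof uses a Markov chain on the states: draw a contingency from the true process, and then draw a new state from the agent's belief there. If the chain has a stationary distribution, then either that distribution is a prior for the agent's beliefs, or a closed formula turns it into a Dutch book. If it has none, the bookmaker profits with vanishing risk by selling a fixed asset at just below the agent's valuation. Applying this alternative repeatedly to the contingencies that remain unexplained produces the levels of the lexicographic prior.

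\paragraph{Related literature}

Evaluating bets by their expected payoff in each state goes back to Freedman and Purves (1969), who treat finite models. Heath and Sudderth (1978) allow general spaces and show that avoiding uniformly negative expected payoffs amounts to having a finitely additive prior. Lane and Sudderth (1983) obtain a countably additive prior when the model and the beliefs are continuous and one of the two spaces is compact. Brunk (1991) admits priors with infinite values, and his converse also assumes continuity. Druilhet and Saint Loubert Bi\'e (2026) study uniform and non-uniform losses under a given improper prior.

The model can also be read as a type space in which one player knows the state and the other knows the contingency. The betting characterization of common priors (Morris, 1994) extends to compact type spaces but not to all infinite ones (Feinberg, 2000; Hellman, 2014). The closest antecedent of our result is Lehrer and Samet (2014). They recover countably additive common priors in \emph{countable} type spaces by strengthening the no-trade requirement, and we follow them in taking that route. For general type spaces, Hellman and Pint\'er (2022) use finitely additive priors. Hellman and Pint\'er (2025) characterize the absence of acceptable bets through closures of cones, and show that their condition cannot be read off the set of common priors. Relative to this work, our contribution is a representation by countably additive probabilities, including beliefs after surprises, with no restriction on the spaces.

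Several ingredients are borrowed. The idea of vanishing risk comes from arbitrage theory (Delbaen and Schachermayer, 1994). Lexicographic systems of ordinal length appear in Spohn (1986) and Halpern (2010). Our Markov chain is a variant of the Gibbs sampler; its link with priors is developed in Samet (1998), Hobert and Casella (1998), and Rendsburg et al.\ (2022). Lemma \ref{L:escape} is a form of Neveu's (1967) criterion for invariant measures, which we prove using the maximal-function argument of Garsia (1965).

\section{Framework}

The \emph{states} form a measurable space $\cS$ and the \emph{contingencies} form a measurable space $\cH$. All sets and functions below are measurable, and $\cS\times\cH$ carries the product $\sigma$-algebra. The objective likelihood is a kernel $p$ from $\cS$ to $\cH$, with $c\leq p(\cH|s)\leq 1$ for all $s$ and some constant $c>0$. For $A\subseteq\cH$, put $S(A)=\{s:p(A|s)>0\}$. We call $A$ \emph{reachable} if $S(A)\neq\emptyset$.

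This covers learning over time. Suppose that each contingency has a date $t\geq 1$, and that each state induces a distribution over finite or infinite paths $(h_1,h_2,\ldots)$. Set
\[
p(A|s)=\sum_{t\geq 1}2^{-t}\Pr{}_s(h_t\in A),
\]
and quote the payoffs of date-$t$ bets in units of $2^{-t}$. The weights depend only on the contingency, so they alter neither Bayes rule nor the decision to accept a bet. Their role is to make bounded stakes summable along infinite paths.

A \emph{prior} is a countably additive probability measure $\lambda$ on $\cS$. We write $\lambda p(A)=\int p(A|s)\lambda(ds)$, and say that $\lambda$ \emph{reaches} $A$ if $\lambda p(A)>0$. The point mass at $s$ is $\delta_s$.

The following example will accompany the definitions.

\begin{example}
A machine has an unknown defect rate $s\in\cS=[0,1]$. An inspector examines one unit, which is either fine or broken. Thus $\cH=\{\mathrm{fine},\mathrm{broken}\}$, with $p(\mathrm{broken}|s)=s$ and $p(\mathrm{fine}|s)=1-s$.\hfill$\triangle$
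\end{example}

\section{Belief systems}

A \textbf{belief system} is a probability kernel $\mu$ from $\cH$ to $\cS$. Each prior $\lambda$ gives two measures on $\cS\times\cH$:
\[
P_\lambda(ds,dh)=\lambda(ds)\,p(dh|s),\qquad
Q_\lambda(ds,dh)=\lambda p(dh)\,\mu(ds|h).
\]
We say that $\lambda$ \textbf{explains} $A$ if $P_\lambda$ and $Q_\lambda$ coincide on the subsets of $\cS\times A$. This means that, on $A$, the beliefs are a version of the posterior computed from $\lambda$ and the correct likelihood.

\begin{definition}\label{D:cc}
A \textbf{lexicographic prior} is a family $(\pi_\alpha)_{\alpha<\kappa}$ of pairwise singular priors, called levels, where $\kappa$ is an ordinal. A belief system is \textbf{completely consistent} if there is a lexicographic prior such that every reachable set is reached by some level, and is explained by the first level that reaches it.
\end{definition}

For finite $\cS$ and $\cH$, with all contingencies reachable, this is the notion of Catonini and Lanzani. Indeed, the first level that reaches $A$ is also the first level for each $h\in A$ that it reaches. States omitted by all levels can be placed in an additional last level.

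Our second notion specifies how to look for the priors. Given $A\subseteq\cH$, define a Markov kernel on $\cS$ by
\[
K_A(B|s)=\int_A\mu(B|h)\,p(dh|s)+\bigl(1-p(A|s)\bigr)\one_B(s).
\]
One step of $K_A$ simulates a contingency under the current state. If the contingency lies in $A$, the state is replaced by a draw from the agent's belief there; otherwise it is kept. As usual, $\lambda K_A$ denotes the action on measures and $K_A\varphi$ the action on functions. A prior $\pi$ is \emph{stationary} for $K_A$ if $\pi K_A=\pi$. Equivalently, the restrictions of $P_\pi$ and $Q_\pi$ to $\cS\times A$ have the same marginal on $\cS$. In particular, a prior that explains $A$ is stationary for $K_A$.

\begin{definition}
A belief system is \textbf{stable under revision} if, for every $A\subseteq\cH$ and $s\in S(A)$, the sequence $\delta_sK_A^n$ converges in total variation to a prior that reaches and explains $A$.
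\end{definition}

In countable environments, complete consistency can also be tested with the odds ratios of Catonini and Lanzani. For $s,s'\in S(h)$ with $\mu(s|h)+\mu(s'|h)>0$, their \emph{discounted odds ratio} is
\[
o(s,s'|h)=\frac{\mu(s|h)\,p(h|s')}{\mu(s'|h)\,p(h|s)}\in[0,\infty].
\]
A \emph{generalized odds ratio} (GOR) of $s$ to $s'$ is a finite product $o(s,s^1|h^1)\cdots o(s^{n-1},s'|h^n)$ in which $0$ and $\infty$ do not both occur.

\begin{proposition}\label{P:odds}
Let $\cS$ and $\cH$ be countable, with all subsets measurable, and let $\mu(S(h)|h)=1$ for all $h$. Then $\mu$ is completely consistent if and only if:
\begin{enumerate}
\item[(a)] for all $s,s'$, the GORs of $s$ to $s'$, if there are any, have a common value $o(s,s')$;
\item[(b)] there is no infinite sequence of states with $o(s_n,s_{n+1})=0$ for all $n$;
\item[(c)] for every $s$, the sum of $o(s',s)$ over the states $s'$ with $0<o(s',s)<\infty$ is finite.
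\end{enumerate}
\end{proposition}

The proof is in the Appendix. Condition (a) is the complete coherence of Catonini and Lanzani. When $\cS$ is finite, (c) is automatic and (a) implies (b): a repeated state would have a zero GOR to itself and, by reversal, an infinite one.

\begin{example}\label{E:beliefs}
After a fine unit, the inspector is certain that $s=0$. If his belief after a broken unit has density $2s$, he is completely consistent, with first level $\delta_0$ and a uniform second level.

Assume from now on that his belief after a broken unit is uniform. A prior $\pi$ that reaches and explains $\{\mathrm{broken}\}$ must make $s\,\pi(ds)$ a positive multiple of $ds$. This would give $\pi$ infinite mass. Hence the inspector is not completely consistent.\hfill$\triangle$
\end{example}

\section{Dutch books and Dutch-booking}

A \textbf{system of gambles} is a function $g$ on $\cS\times\cH$, where $g(s|h)$ is the agent's payoff in state $s$ from the bet offered at $h$. Systems are bounded unless we say otherwise. The subjective value at $h$ and the objective expected payoff under $s$ are
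\[
V_g(h)=\int g(s|h)\,\mu(ds|h),\qquad U_g(s)=\int g(s|h)\,p(dh|s).
\]
We keep the tie-breaking convention of Catonini and Lanzani. The agent \textbf{accepts} $g$ if, at every $h$, either $V_g(h)>0$ or $g(\cdot|h)\equiv0$. Trade then takes place on $T(g)=\{h:V_g(h)>0\}$.

\begin{definition}\label{D:book}
The agent is \textbf{Dutch-booked} if he accepts a system $g$ with $U_g(s)\leq0$ for all $s$ and $U_g(s)<0$ for some $s$.

He is \textbf{Dutch-booked with vanishing risk} if he accepts systems $g_1,g_2,\ldots$ such that $T=\bigcup_nT(g_n)$ is reachable and
\begin{align}
\limsup_{n}\ \sup_{s\in\cS}U_{g_n}(s)&\leq0,\label{eq:risk}\\
\limsup_{n}\ U_{g_n}(s)&<0\qquad\text{for every }s\in S(T).\label{eq:gain}
\end{align}
\end{definition}

The bound on the stakes may depend on $n$. Outside $S(T)$, all the $U_{g_n}$ are zero. Note that the requirements apply to every state and every contingency, with no exceptional sets.

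To interpret the definition, fix $\varepsilon>0$ and take a subsequence along which the positive parts of $\sup_sU_{g_n}(s)$ sum to less than $\varepsilon$. Let the bookmaker offer these systems to successive agents with beliefs $\mu$. Her cumulative expected loss never exceeds $\varepsilon$ in any state, and her cumulative expected profit tends to infinity in every state of $S(T)$.

\begin{lemma}\label{L:fee}
If the agent accepts $g$, the set $T(g)$ is reachable, and $U_g\leq0$, then he is Dutch-booked. A Dutch-booked agent is Dutch-booked with vanishing risk. The converse holds when $\cS$ is finite.
\end{lemma}

\noindent\textbf{Proof.} Put $g'(s|h)=g(s|h)-V_g(h)/2$. The agent accepts $g'$, and $T(g')=T(g)$. Moreover, $U_{g'}$ is negative on $S(T(g))$ and zero elsewhere. This proves the first statement. An accepted Dutch book satisfies the hypotheses of that statement, so the constant sequence $g_n=g'$ proves the second. If $\cS$ is finite, (\ref{eq:gain}) makes $g_n$ a Dutch book for large $n$.\hfill$\blacksquare$

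\begin{example}\label{E:nobook}
The inspector cannot be Dutch-booked, even with unbounded stakes. Suppose that he accepts $g$ and that $U_g\leq0$. Then $V_g(\mathrm{fine})=U_g(0)\leq0$, so there is no bet after a fine unit. It follows that $g(s|\mathrm{broken})\leq0$ for all $s>0$, so there is no bet after a broken unit either.

However, let the bookmaker offer nothing after a fine unit, and
\[
g_n(s|\mathrm{broken})=-1+\frac{2}{ns}\,\one_{[e^{-n},1]}(s)
\]
after a broken one. The inspector values this bet at $1$, while $U_{g_n}(s)\leq-s+2/n$. He is Dutch-booked with vanishing risk.\hfill$\triangle$
\end{example}

Thus no choice of admissible stakes makes ordinary Dutch books characterize complete consistency in all environments.

\section{The Dutch-book theorem for complete consistency}

\begin{theorem}\label{T:main}
Let $\cS$ and $\cH$ be arbitrary measurable spaces and let $\mu$ be a belief system. The following are equivalent:
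\begin{enumerate}
\item $\mu$ is stable under revision;
\item $\mu$ is completely consistent;
\item the agent cannot be Dutch-booked with vanishing risk.
\end{enumerate}
If one $\sigma$-finite measure dominates all the $p(\cdot|s)$, the lexicographic prior in Condition 2 can be taken to have countably many levels.
\end{theorem}

The theorem does not assume that the agent rules out objectively impossible states; Lemma \ref{L:possible} derives this. Before the proof, we show why the levels must be well-ordered, why stakes must be restricted, and why transfinite lengths occur.

\begin{example}
Let $\cS=\cH=\{0,1,2,\ldots\}$ and $p(n|n)=p(n+1|n)=1/2$. Suppose that at contingency $n$ the agent is certain of state $n$. Each of his beliefs comes from the first applicable member of the list $(\ldots,\delta_2,\delta_1,\delta_0)$, which is linearly ordered but not well-ordered. He accepts the system whose only nonzero payoffs are $g(n|n)=1$ and $g(n|n+1)=-2$. It gives $U_g=-1/2$ in every state.

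In the same environment, a Bayesian with a full-support prior $\pi$ accepts $g(n|n)=(2n+1)/\pi(n)$ and $g(n|n+1)=-(2n+2)/\pi(n)$, although $U_g<0$ everywhere. So stakes that are unbounded in both directions can exploit a correctly specified agent, as in Lehrer and Samet (2014).

Finally, let $\cS$ be a countable ordinal $\kappa\geq1$. Let the contingencies be its subsets with one or two elements, with $p(h|s)>0$ exactly when $s\in h$. An agent who is certain of $\min h$ at $h$ is completely consistent, with levels $(\delta_\alpha)_{\alpha<\kappa}$. No shorter family works. The singletons force each state to have positive probability at some level, and the pairs force that level to increase strictly with the state.\hfill$\triangle$
\end{example}

The proof needs two technical lemmas, which are established in the Appendix. Call a prior $\lambda$ \emph{closed on} $A$ if $\lambda K_A\ll\lambda$. This says that $\lambda(B)=0$ implies $\mu(B|h)=0$ for $\lambda p$-almost every $h\in A$. Hence a prior that is closed on $A$ is closed on every subset of $A$. The first lemma turns bets that work almost everywhere into bets that work everywhere.

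\begin{lemma}\label{L:repair}
Let $\lambda$ be closed on $A$ and reach $A$, and let $\lambda(S^0)=1$. Let $f_1,f_2,\ldots$ be systems with $V_{f_n}(h)>0$ for $\lambda p$-almost every $h\in A$. Then there are $S^*\subseteq S^0$, a reachable $A^*\subseteq A$, and accepted systems $g_n$ with $T(g_n)=A^*$ such that
\[
U_{g_n}(s)=
\begin{cases}
\int_Af_n(s|h)\,p(dh|s)&\text{if }s\in S^*,\\
-p(A^*|s)&\text{otherwise.}
\end{cases}
\]
In particular, if $\int_Af_1(s|h)\,p(dh|s)\leq0$ for $\lambda$-almost every $s$, the agent is Dutch-booked.
\end{lemma}

The second describes a Markov chain that lacks a stationary distribution.

\begin{lemma}\label{L:escape}
Let $K$ be a Markov kernel on $\cS$ and let $\lambda$ be a prior with $\lambda K\ll\lambda$. Suppose that no prior $\pi\ll\lambda$ is stationary for $K$. Then, for every $\varepsilon\in(0,1)$, there are a set $C$ with $\lambda(C)\geq1-2\varepsilon$ and a bounded function $\varphi$ such that
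\[
\varphi-K\varphi\leq\varepsilon-\one_C\qquad\text{everywhere on }\cS.
\]
\end{lemma}

We now construct the bets. The simplest one exploits belief in impossible states.

\begin{lemma}\label{L:possible}
If the agent cannot be Dutch-booked, then $K_A(S(A)|s)=1$ for all $A$ and all $s\in S(A)$.
\end{lemma}

\noindent\textbf{Proof.} Let $A'=\{h\in A:\mu(S(A)|h)<1\}$, and let $g$ be the indicator of $(\cS\setminus S(A))\times A'$. The agent accepts $g$, with $T(g)=A'$ and $U_g\equiv0$. By Lemma \ref{L:fee}, $A'$ is not reachable, which gives the conclusion.\hfill$\blacksquare$

\bigskip

The next one exploits a stationary prior that fails Bayes rule.

\begin{proposition}\label{P:formula}
If $\pi$ is stationary for $K_A$ and does not explain $A$, the agent is Dutch-booked.
\end{proposition}

\noindent\textbf{Proof.} Let $P$ and $Q$ be the restrictions of $P_\pi$ and $Q_\pi$ to $\cS\times A$. They are distinct. They have the same marginal on $A$ by definition, and the same marginal on $\cS$ by stationarity. Put $M=P+Q$ and
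\begin{equation}\label{eq:formula}
f=\frac{d(Q-P)}{d(Q+P)},
\end{equation}
choosing a version with values in $[-1,1]$ that vanishes outside $\cS\times A$. Then $dQ=\frac12(1+f)\,dM$ and $dP=\frac12(1-f)\,dM$.

Let $Z$ be a set of the form $B\times A$, or of the form $\cS\times E$ with $E\subseteq A$. Equality of the marginals gives $\int_Zf\,dM=0$, and therefore
\begin{equation}\label{eq:identity}
\int_Zf\,dQ=-\int_Zf\,dP=\frac12\int_Zf^2\,dM.
\end{equation}

Let $A'=\{h\in A:V_f(h)>0\}$. For $Z=\cS\times(A\setminus A')$, the first term in (\ref{eq:identity}) is nonpositive, so $f=0$ $M$-almost everywhere on this set. Since $P\neq Q$, we must have $M(\cS\times A')>0$; that is, $\pi$ reaches $A'$. Taking $Z=B\times A$ for arbitrary $B$ now shows that $\int_{A'}f(s|h)\,p(dh|s)\leq0$ for $\pi$-almost every $s$. Being stationary, $\pi$ is closed on $A$, hence on $A'$. Lemma \ref{L:repair} applied to $\pi$, $A'$, and $f_n=f$ completes the proof.\hfill$\blacksquare$

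\bigskip

Combining these constructions produces one prior at a time.

\begin{proposition}\label{P:key}
Suppose that the agent cannot be Dutch-booked with vanishing risk. If $\lambda$ is closed on $A$ and reaches $A$, then $A$ is explained by a prior $\pi\ll\lambda$ with $\pi(S(A))=1$.
\end{proposition}

\noindent\textbf{Proof.} By Lemma \ref{L:fee}, the agent cannot be Dutch-booked. Let $\lambda'=\lambda(\cdot|S(A))$. Then $\lambda'K_A\ll\lambda$, and $\lambda'K_A$ is concentrated on $S(A)$ by Lemma \ref{L:possible}. Hence $\lambda'$ is closed on $A$. By Proposition \ref{P:formula}, it suffices to find a prior $\pi\ll\lambda'$ that is stationary for $K_A$.

Suppose that there is none. Apply Lemma \ref{L:escape} with $\varepsilon_n=2^{-n}$ to obtain sets $C_n$ and functions $\varphi_n$. Let the bookmaker sell the asset $\varphi_n$ at the agent's valuation less $\varepsilon_n$:
\[
f_n(s|h)=\varphi_n(s)-\int\varphi_n(s')\,\mu(ds'|h)+\varepsilon_n.
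\]
Then $V_{f_n}\equiv\varepsilon_n>0$, and for every $s$,
\[
\int_Af_n(s|h)\,p(dh|s)=\varphi_n(s)-K_A\varphi_n(s)+\varepsilon_np(A|s)\leq2\varepsilon_n-\one_{C_n}(s).
\]
Let $S^0$ be the set of states that belong to all but finitely many $C_n$. By the Borel--Cantelli lemma, $\lambda'(S^0)=1$. Lemma \ref{L:repair} gives accepted systems $g_n$, all trading on a reachable set $A^*$, such that
\[
U_{g_n}(s)\leq2\varepsilon_n\quad\text{and}\quad\limsup_nU_{g_n}(s)\leq-p(A^*|s)\qquad\text{for every }s.
\]
So the agent is Dutch-booked with vanishing risk, a contradiction.\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{T:main}.}

$\mathbf{1\Rightarrow3}$ \textbf{and} $\mathbf{2\Rightarrow3)}$ Suppose that $(g_n)$ is as in Definition \ref{D:book}. Under either condition, some prior $\pi$ reaches and explains $T$. Each $g_n$ vanishes outside $\cS\times T$, so
\begin{equation}\label{eq:safe}
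\int U_{g_n}\,d\pi=\int g_n\,dP_\pi=\int g_n\,dQ_\pi=\int V_{g_n}\,d(\pi p)\geq0.
\end{equation}
By (\ref{eq:risk}), the functions $U_{g_n}$ have a common upper bound. Fatou's lemma then gives $\int\limsup_nU_{g_n}\,d\pi\geq0$. But the integrand is negative on $S(T)$ and zero elsewhere, and $\pi(S(T))>0$. This is a contradiction.

\bigskip

$\mathbf{3\Rightarrow2)}$ We define priors $\pi_\alpha$ and sets $A_\alpha\subseteq\cH$ by transfinite recursion, writing $m_\alpha=\pi_\alpha p$. At stage $\alpha$, call a finite measure $\nu$ on $\cH$ \emph{covered} if there is a countable set $J$ of ordinals below $\alpha$ such that $\nu(E)=0$ whenever $m_\beta(E)=0$ for all $\beta\in J$.

If every $p(\cdot|s)$ is covered, stop. Otherwise, choose $s$ such that $p(\cdot|s)$ is not covered, and put
\[
\lambda=\sum_{n\geq0}2^{-n-1}\delta_sK_{\cH}^n,\qquad\nu=\lambda p.
\]
Since $\lambda K_{\cH}\leq2\lambda$, the prior $\lambda$ is closed on every set. Since $\nu\geq p(\cdot|s)/2$, the measure $\nu$ is not covered.

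The class of sets $E$ for which $\nu|_E$ is covered contains $\emptyset$ and is closed under countable unions. It therefore has a member of maximal $\nu$-measure. Let $A_\alpha$ be the complement of this member. Then $\nu(A_\alpha)>0$. Moreover, $\nu|_{A_\alpha}$ is singular to $m_\beta$ for each $\beta<\alpha$. Otherwise, the Lebesgue decomposition would give $E'\subseteq A_\alpha$ with $\nu(E')>0$ and $\nu|_{E'}\ll m_\beta$, against maximality.

Apply Proposition \ref{P:key} to $\lambda$ and $A_\alpha$, and call the resulting prior $\pi_\alpha$. As $m_\alpha\ll\nu$, we have:
\begin{enumerate}
\item[(i)] $\pi_\alpha$ explains $A_\alpha$ and $\pi_\alpha(S(A_\alpha))=1$;
\item[(ii)] the restriction of $m_\alpha$ to $\cH\setminus A_\alpha$ is covered at stage $\alpha$;
\item[(iii)] the restriction of $m_\alpha$ to $A_\alpha$ is singular to $m_\beta$ for every $\beta<\alpha$.
\end{enumerate}

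The levels are pairwise singular. Indeed, for $\beta<\alpha$, (iii) gives $F\subseteq A_\alpha$ with $m_\beta(F)=0$ and $m_\alpha(A_\alpha\setminus F)=0$. Then $\pi_\beta(S(F))=0$, whereas $\pi_\alpha(S(F))=1$ by (i). In particular, the levels are distinct elements of the set of priors, so the recursion stops at some ordinal $\kappa$.

Let $A$ be reachable. Every $p(\cdot|s)$ is covered at stage $\kappa$, so some level reaches $A$. Let $\pi_\alpha$ be the first. All earlier $m_\beta$ vanish on $A$, so (ii) gives $m_\alpha(A\setminus A_\alpha)=0$. Thus $P_{\pi_\alpha}$ and $Q_{\pi_\alpha}$ both vanish on $\cS\times(A\setminus A_\alpha)$. By (i), they coincide on $\cS\times(A\cap A_\alpha)$. Hence $\pi_\alpha$ explains $A$, and $\mu$ is completely consistent.

The measures $m_\alpha|_{A_\alpha}$ are nonzero and pairwise singular. A $\sigma$-finite measure can dominate only countably many such measures. This proves the last sentence of the theorem.

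\bigskip

$\mathbf{3\Rightarrow1)}$ Fix $A$ and $s_0\in S(A)$. Write $K=K_A$, $\lambda_n=\delta_{s_0}K^n$, and $\lambda=\sum_{n\geq0}2^{-n-1}\lambda_n$. The prior $\lambda$ is closed on $A$, and it is concentrated on $S(A)$ by Lemma \ref{L:possible}.

Consider the priors that explain $A$ and are absolutely continuous with respect to $\lambda$. By Proposition \ref{P:key} there is at least one, and countable mixtures of such priors have the same two properties. We can therefore choose one, $\pi$, for which $C=\{d\pi/d\lambda>0\}$ has maximal $\lambda$-measure.

We first show that $\lambda_n(C)\to1$. Since $\pi$ is stationary, $K\one_{\cS\setminus C}\leq\one_{\cS\setminus C}$ $\lambda$-almost everywhere. Since $\lambda K\ll\lambda$, the operator $K$ preserves $\lambda$-almost everywhere inequalities. So, outside a $\lambda$-null set, $K^n\one_{\cS\setminus C}$ decreases to a function $u$ with values in $[0,1]$ that vanishes on $C$ and satisfies $Ku=u$. Put $w(h)=\int u\,d\mu(\cdot|h)$ and $A'=\{h\in A:w(h)>0\}$. The equation $Ku=u$ reads
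\begin{equation}\label{eq:harmonic}
u(s)\,p(A|s)=\int_{A'}w(h)\,p(dh|s)\qquad\text{for $\lambda$-almost every }s.
\end{equation}

Suppose that $\lambda(u>0)>0$. By (\ref{eq:harmonic}), $\lambda$ reaches $A'$. Proposition \ref{P:key} gives $\pi'\ll\lambda$ that explains $A'$ and is concentrated on $S(A')$. By (\ref{eq:harmonic}) again, $u>0$ $\pi'$-almost everywhere, so $\pi'(C)=0$. Integrating (\ref{eq:harmonic}) and using that $\pi'$ explains $A'$, we obtain
\[
\int u(s)\,p(A|s)\,\pi'(ds)=\int_{A'}w\,d(\pi'p)=\int u(s)\,p(A'|s)\,\pi'(ds).
\]
Hence $\pi'p(A\setminus A')=0$, and $\pi'$ explains all of $A$. Then $(\pi+\pi')/2$ contradicts the choice of $\pi$. We conclude that $u=0$ $\lambda$-almost everywhere. As $\delta_{s_0}\ll\lambda$, it follows that $\lambda_n(\cS\setminus C)=K^n\one_{\cS\setminus C}(s_0)\to0$.

Next, since $\pi$ explains $A$, all bounded $\varphi$ and $\psi$ satisfy
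\[
\int\varphi\,K\psi\,d\pi=\int_A\Bigl(\int\varphi\,d\mu(\cdot|h)\Bigr)\Bigl(\int\psi\,d\mu(\cdot|h)\Bigr)\pi p(dh)+\int\bigl(1-p(A|\cdot)\bigr)\varphi\psi\,d\pi.
\]
Thus the contraction $K$ on $L^2(\pi)$ is self-adjoint and positive semidefinite. By the spectral theorem, $K^n\varphi$ converges in $L^2(\pi)$. Consequently, $(\varphi\pi)K^n=(K^n\varphi)\pi$ converges in total variation.

Given $\varepsilon>0$, choose $k$ with $\lambda_k(\cS\setminus C)<\varepsilon$. Since $\lambda_k|_C\ll\pi$, there is a bounded $\varphi\geq0$ with $\|\lambda_k-\varphi\pi\|<2\varepsilon$. Then $\|\lambda_{k+n}-(\varphi\pi)K^n\|<2\varepsilon$ for all $n$. So $(\lambda_n)$ is Cauchy in total variation. Its limit is concentrated on $S(A)$, hence reaches $A$. The limit is also stationary, hence explains $A$ by Proposition \ref{P:formula}.\hfill$\blacksquare$

\subsection{When the bookmaker needs no risk}

In Example \ref{E:nobook} there are infinitely many states, and the likelihood vanishes at some state-contingency pairs. If either feature is absent, ordinary Dutch books can do the job. To state this, say that the agent is Dutch-booked \textbf{with limited liability} if he accepts a Dutch book $g$ that is bounded below, though possibly not above. The value $V_g(h)=+\infty$ is then allowed.

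\begin{theorem}\label{T:exact}
\begin{enumerate}
\item[(a)] Let $\cS$ be finite and $\cH$ arbitrary. Then $\mu$ is completely consistent if and only if the agent cannot be Dutch-booked.
\item[(b)] Let $\cS$ and $\cH$ be arbitrary, and let $p(dh|s)=\ell(s,h)\,\xi(dh)$ for a probability measure $\xi$ and a jointly measurable $\ell:\cS\times\cH\to(0,\infty)$. The following are equivalent: $\mu$ is completely consistent; a single prior explains $\cH$; the agent cannot be Dutch-booked with limited liability.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem \ref{T:main} and Lemma \ref{L:fee}. Part (b) is proved in the Appendix.

\section{An application to correlation neglect}

Formula (\ref{eq:formula}) gives explicit bets in continuous models. Let $s\in\mathbb{R}$ be the value of a project. There are $N\geq2$ jointly normal reports, each with mean $s$ and variance $1$, and with pairwise correlation $\rho\in(0,1)$. The contingency $h$ is their average, so $p(\cdot|s)$ is normal with mean $s$ and variance $\sigma^2=(1+(N-1)\rho)/N$.

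The agent has a centered normal prior with variance $v>0$, and he treats the reports as independent. His belief at $h$ is normal with mean $ah$ and variance $a/N$, where $a=v/(v+1/N)$. The centered normal prior $\pi$ with variance
\[
v^*=\frac{a^2\sigma^2+a/N}{1-a^2}
\]
is stationary for $K_{\cH}$. Thus $P_\pi$ and $Q_\pi$ are bivariate normal with the same marginals. The covariance of $s$ and $h$ is $v^*$ under $P_\pi$ and $a(v^*+\sigma^2)$ under $Q_\pi$. The second is larger, since
\[
a(v^*+\sigma^2)-v^*=\frac{a}{1+a}\Bigl(\sigma^2-\frac1N\Bigr)>0.
\]

Write $P$, $Q$, $\pi$, and $m$ for the continuous densities of $P_\pi$, $Q_\pi$, $\pi$, and $\pi p$. The bet $g=(Q-P)/(Q+P)$ has payoffs in $(-1,1)$. The computation behind (\ref{eq:identity}) gives, for every $s$ and $h$,
\[
U_g(s)=-\frac{1}{2\pi(s)}\int\frac{(Q-P)^2}{Q+P}\,dh,\qquad
V_g(h)=\frac{1}{2m(h)}\int\frac{(Q-P)^2}{Q+P}\,ds.
\]
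Both integrals are positive, because $P_\pi$ and $Q_\pi$ have different conditional variances. So the agent strictly accepts the bet after every observation, and he loses in expectation whatever the project is worth.

\section{Conclusion}

The Dutch-book argument against misspecification extends to arbitrary measurable spaces once the bookmaker may bear vanishing risk. The beliefs that withstand it are exactly those obtained from the correct likelihood and a well-ordered family of countably additive priors. We have not characterized immunity to ordinary Dutch books outside the two settings of Theorem \ref{T:exact}; Example \ref{E:nobook} shows that it is in general a strictly weaker property. We have also assumed throughout that the bookmaker knows the likelihood, so we do not extend the robustness result of Catonini and Lanzani.

\appendix

\section{Appendix}

\subsection{The two technical lemmas}

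\noindent\textbf{Proof of Lemma \ref{L:repair}.} Let $A^0=\{h\in A:V_{f_n}(h)>0\text{ for all }n\}$, and define
\[
A^{k+1}=\{h\in A^k:\mu(S^k|h)=1\},\qquad
S^{k+1}=\{s\in S^k:p(A\setminus A^k|s)=0\}.
\]
Since $\lambda$ is closed on $A$, induction gives $\lambda(S^k)=1$ and $\lambda p(A\setminus A^k)=0$ for all $k$. Put $S^*=\bigcap_kS^k$ and $A^*=\bigcap_kA^k$. Then $\lambda p(A^*)=\lambda p(A)>0$, so $A^*$ is reachable. By construction,
\[
\mu(S^*|h)=1\ \text{ for every }h\in A^*,\qquad
p(A\setminus A^*|s)=0\ \text{ for every }s\in S^*.
\]
Let $g_n$ equal $f_n$ on $S^*\times A^*$, equal $-1$ on $(\cS\setminus S^*)\times A^*$, and vanish elsewhere. The first property gives $V_{g_n}=V_{f_n}>0$ on $A^*$, so $g_n$ is accepted and $T(g_n)=A^*$. The second gives the formula for $U_{g_n}$.

For the final statement, take $S^0=\{s:\int_Af_1(s|h)\,p(dh|s)\leq0\}$. Then $U_{g_1}\leq0$ everywhere, and Lemma \ref{L:fee} applies.\hfill$\blacksquare$

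\bigskip

\noindent\textbf{Proof of Lemma \ref{L:escape}.} We use the following fact from Yosida and Hewitt (1952): among the countably additive measures below a given finitely additive probability, there is a largest one.

Let $\bar\lambda_n=n^{-1}\sum_{k<n}\lambda K^k$, and let $\theta(B)$ be the limit of $\bar\lambda_n(B)$ along a fixed free ultrafilter. Then $\theta$ is a finitely additive probability that vanishes on $\lambda$-null sets. For bounded $\psi$, uniform approximation by simple functions shows that $\int\psi\,d\theta$ is the limit of $\int\psi\,d\bar\lambda_n$. Since $\|\bar\lambda_nK-\bar\lambda_n\|\leq2/n$, we get $\theta K=\theta$.

Let $\theta_0$ be the largest countably additive measure below $\theta$. The measure $\theta_0K$ is countably additive and lies below $\theta K=\theta$, so $\theta_0K\leq\theta_0$. The two have equal mass, so they are equal. Also $\theta_0\ll\lambda$. By hypothesis, then, $\theta_0=0$.

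The lattice infimum
\[
(\theta\wedge\lambda)(B)=\inf_D\,\bigl[\theta(B\cap D)+\lambda(B\setminus D)\bigr]
\]
is finitely additive and lies below $\lambda$, so it is countably additive. It also lies below $\theta$, so it is zero. Hence some $D$ satisfies $\theta(D)+\lambda(\cS\setminus D)<\varepsilon^2$. Choose $n$ with $\bar\lambda_n(D)<\varepsilon^2$, and put
\[
z=\frac1n\sum_{k<n}K^k\one_D,\qquad C=\{s\in D:z(s)\leq\varepsilon\}.
\]
As $\int z\,d\lambda<\varepsilon^2$, Markov's inequality gives $\lambda(C)\geq1-\varepsilon^2-\varepsilon\geq1-2\varepsilon$.

Now set
\[
d=\varepsilon-\one_C,\qquad d_j=\sum_{k<j}K^kd,\qquad\varphi=\max_{1\leq j\leq n}d_j.
\]
The function $\varphi$ is bounded. It is nonnegative, because $d_1=\varepsilon$ outside $C$ and $d_n\geq n(\varepsilon-z)\geq0$ on $C$. Therefore $d_1\leq d+K\varphi$. For $1\leq j<n$ we also have $d_{j+1}=d+Kd_j\leq d+K\varphi$. Taking the maximum gives $\varphi\leq d+K\varphi$.\hfill$\blacksquare$

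\subsection{Completion of the proofs}

\noindent\textbf{Proof of Proposition \ref{P:odds}.}

\textbf{Only if.} Take a lexicographic prior as in Definition \ref{D:cc}. Let $\alpha(s)$ be the unique index with $\pi_{\alpha(s)}(s)>0$, and put $\alpha(s)=\kappa$ if there is none. If $\pi_\beta$ is the first level that reaches $h$, then every $s\in S(h)$ has $\alpha(s)\geq\beta$, with equality exactly when $\mu(s|h)>0$. So every discounted odds ratio of $s$ to $s'$ equals
\[
0\ \text{ if }\alpha(s)>\alpha(s'),\qquad
\infty\ \text{ if }\alpha(s)<\alpha(s'),\qquad
\frac{\pi_\beta(s)}{\pi_\beta(s')}\ \text{ if }\alpha(s)=\alpha(s')=\beta.
\]
Since $0$ and $\infty$ do not both occur in a GOR, the index $\alpha(\cdot)$ is monotone along it. The same description therefore holds for GORs, which gives (a). Condition (b) holds because no sequence of ordinals decreases forever. Condition (c) holds because each level has finite mass.

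\textbf{If.} Call two states equivalent if they are equal or have a GOR in $(0,\infty)$. By (a) and (c), each equivalence class $D$ is the support of a prior $\pi_D$ with $\pi_D(s)/\pi_D(s')=o(s,s')$ for distinct $s,s'\in D$.

Write $D'\prec D$ if some state of $D$ has a zero GOR to some state of $D'$. By concatenation, every state of $D$ then has a zero GOR to every state of $D'$. So (b) makes $\prec$ well-founded, and we can extend it to a well-order of the classes. Order the priors $\pi_D$ accordingly.

Fix $h$. The support of $\mu(\cdot|h)$ lies in a single class $D(h)$. A state of $S(h)$ outside this support has a zero discounted odds ratio to a state in the support, so it belongs to a strictly later class. Thus $\pi_{D(h)}$ is the first level that reaches $h$, and $D(h)\cap S(h)$ is the support of $\mu(\cdot|h)$. On that set, $\mu(s|h)$ is proportional to $p(h|s)\pi_{D(h)}(s)$, by the choice of $\pi_{D(h)}$. So this level explains $\{h\}$. Finally, the first level that reaches a set $A$ is $\pi_{D(h)}$ for each $h\in A$ that it reaches. Hence it explains $A$.\hfill$\blacksquare$

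\bigskip

\noindent\textbf{Proof of Theorem \ref{T:exact}(b).} For every prior $\pi$, the measure $\pi p$ is equivalent to $\xi$. So every prior reaches every reachable set, and the first two conditions are equivalent.

Suppose that $\pi$ explains $\cH$, and let $g$ be an accepted system that is bounded below and has $U_g\leq0$. By Tonelli's theorem, the equalities in (\ref{eq:safe}) hold for $g$. They force $\xi(T(g))=0$, so $U_g\equiv0$ and $g$ is not a Dutch book.

Conversely, suppose that the agent cannot be Dutch-booked with limited liability. Let $R(ds,dh)=\xi(dh)\mu(ds|h)$, and let $\lambda$ be the marginal of $R$ on $\cS$. Since $\lambda p$ is equivalent to $\xi$, the prior $\lambda$ is closed on $\cH$.

\emph{Step 1: $R$ has a density.} Suppose that $(\lambda\times\xi)(Z)=0<R(Z)$. Let $f=\one_Z$ and $A=\{V_f>0\}$. Then $\xi(A)>0$ and $\int_Af(s|h)\,p(dh|s)=0$ for $\lambda$-almost every $s$, so Lemma \ref{L:repair} gives a Dutch book. Therefore $dR=r\ell\,d(\lambda\times\xi)$ for some finite $r\geq0$. For each $f$ that is bounded or nonnegative, it follows that
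\begin{equation}\label{eq:density}
V_f(h)=\int f(s|h)\,r(s,h)\,\ell(s,h)\,\lambda(ds)\qquad\text{for $\xi$-almost every }h.
\end{equation}

\emph{Step 2: $r$ is a product.} This is the factorization in the compatibility criterion of Arnold and Press (1989); we derive it from the absence of Dutch books. Put $j=\min\{1,\ell\}/(1+r)$, and define the following functions of $(s,s',h,h')$:
\begin{align*}
\Delta&=r(s,h)r(s',h')-r(s,h')r(s',h),\\
k&=j(s,h)\,j(s,h')\,j(s',h)\,j(s',h').
\end{align*}
Exchanging $s$ with $s'$, or $h$ with $h'$, preserves $k$ and reverses the sign of $\Delta$. Consider the system
\[
f(s|h)=\frac{1}{\ell(s,h)}\iint k\,\operatorname{sgn}(\Delta)\,\bigl[r(s',h)+r(s',h')\bigr]\,\lambda(ds')\,\xi(dh').
\]
Since $j\leq\min\{1,\ell\}$ and $jr\leq1$, we have $|f|\leq2$, and all the integrands in this step are bounded. Exchanging $h$ with $h'$ shows that $U_f\equiv0$.

Now substitute $f$ into (\ref{eq:density}) and exchange $s$ with $s'$. The term containing $r(s,h)r(s',h)$ integrates to zero. The term containing $r(s,h)r(s',h')$ gives, for $\xi$-almost every $h$,
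\[
V_f(h)=y(h):=\frac12\iiint k\,|\Delta|\,\lambda(ds)\,\lambda(ds')\,\xi(dh').
\]
Let $A=\{y>0\}$. Since $k>0$, for each $h\notin A$ we have $f(\cdot|h)=0$ $\lambda$-almost everywhere. By Fubini's theorem, $\int_Af(s|h)\,p(dh|s)=U_f(s)=0$ for $\lambda$-almost every $s$. If $\xi(A)>0$, Lemma \ref{L:repair} gives a Dutch book. Hence $\Delta=0$ almost everywhere.

Because $r$ is positive on a set of positive measure, we can fix $(s',h')$ such that $r(s',h')>0$ and $\Delta=0$ for almost every $(s,h)$. This yields $r(s,h)=a(s)b(h)$ almost everywhere, for some finite $a,b\geq0$. With $\pi(ds)=a(s)\lambda(ds)$,
\[
R(ds,dh)=b(h)\,\ell(s,h)\,\pi(ds)\,\xi(dh).
\]
The marginal of $R$ on $\cH$ is $\xi$. So $b(h)>0$ and $\int\ell(s,h)\,\pi(ds)=1/b(h)$ for $\xi$-almost every $h$. In particular, $\pi\neq0$.

\emph{Step 3: $\pi$ is finite.} We use the harmonic-mean identity (Newton and Raftery, 1994) to build a bet. By (\ref{eq:density}), $V_{1/\ell}(h)=b(h)\pi(\cS)$ for $\xi$-almost every $h$. If $\pi(\cS)=\infty$, offer
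\[
g(s|h)=\frac{1}{\ell(s,h)}-\frac2c
\]
at the contingencies where $V_{1/\ell}(h)=\infty$, and nothing elsewhere. This system is bounded below and accepted. It gives $U_g(s)=1-2p(\cH|s)/c\leq-1$ for every $s$, a contradiction.

We may therefore rescale $a$ and $b$ so that $\pi$ is a probability. Then $\pi p(dh)=\xi(dh)/b(h)$, and $Q_\pi=R/b=P_\pi$. So $\pi$ explains $\cH$.\hfill$\blacksquare$

\end{document}
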